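# A short proof of the stability theorem for linear multistage stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract** A short proof is given of the stability theorem on which Heitsch and Römisch base the reduction of scenario trees. The theorem assumes relatively complete recourse and uniform $L_\infty$-boundedness of approximate solutions near a given input process. It states that optimal values and $\varepsilon$-approximate solution sets are locally Lipschitz with respect to the sum of the $L_r$-distance and a filtration distance. Both estimates are derived from one scalar recursion, with Hoffman's error bound as the only non-elementary tool. Boundedness of the first-stage set, existence of solutions and the moment condition $r\ge T$ are not needed. The bound for the filtration distance between a tree and its reduction is also reproved in a few lines.

**Keywords** Stochastic programming · Multistage · Stability · Filtration distance · Scenario tree

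## 1 Introduction

A multistage stochastic program is usually solved after its input process has been replaced by a scenario tree of moderate size. This changes both the values of the input and the information available to the decision maker. Theorem 1 of Heitsch and Römisch (2009) bounds the effect on optimal values and approximate solution sets by an $L_r$-distance, which measures the first change, plus a *filtration distance*, which measures the second.

The estimate for optimal values goes back to Heitsch et al. (2006). Their proof conditions a decision on the new filtration and restores feasibility stage by stage, using the Lipschitz continuity of polyhedral set-valued maps. The errors satisfy a pointwise recursion in which conditional expectations and products of the inputs accumulate. The outcome is then estimated separately for each type of randomness in the data. The estimate for approximate solution sets was added in Heitsch and Römisch (2011). Stability results with other distances or other hypotheses are given in Küchler (2008), Pflug and Pichler (2012), Jiang and Chen (2018) and Yang et al. (2025).

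In this paper we *project first and condition afterwards*. Conditioning then preserves both feasibility and expected cost, and a single recursion between norms yields both estimates. Random technology matrices are covered by the same recursion. The reason is that the hypotheses leave only two possibilities: the probability space consists of finitely many atoms, or the input cancels out of the constraints along the decisions that occur. Hence no products of inputs have to be estimated.

Several ideas are borrowed. The stagewise correction of a decision is due to Heitsch et al. (2006). A related recursion between $L_p$-norms, for a fixed filtration and $p<\infty$, appears in Dentcheva and Ruszczyński (2020, Theorems 4.2 and 4.4). Lemma 1 is the classical convexity argument behind the error bound of Robinson (1975) and the stability of $\varepsilon$-solutions in Attouch and Wets (1993). Our contribution is the arrangement just described, together with the cancellation property (Lemma 3), for which we know no earlier source.

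We state the theorem in Sect. 2 and prove it in Sect. 3. For random technology matrices one inequality needs a separate argument, which is given in Sect. 4. In Sect. 5 we reprove Proposition 1 of Heitsch and Römisch (2009) on the filtration distance of scenario trees.

## 2 Stability in multistage stochastic programming

Fix a probability space $(\Omega,\mathscr F,\mathbb P)$, a horizon $T\ge2$ and $r\in[1,\infty)$. An *input* is a process $\zeta=(\zeta_1,\dots,\zeta_T)\in L_r(\Omega,\mathscr F,\mathbb P;\mathbb R^{Td})$ whose first component is deterministic. We write $\mathscr F_t(\zeta)$ for the $\sigma$-field generated by $\zeta_1,\dots,\zeta_t$. Relations between random vectors are understood almost surely.

The model data are nonempty polyhedra $X_t\subseteq\mathbb R^{m_t}$, fixed matrices $A_{t,0}$, and costs $b_t(\cdot)$, right-hand sides $h_t(\cdot)$ and technology matrices $A_{t,1}(\cdot)$ that are affine functions on $\mathbb R^d$. For $e\in\mathbb R^d$ and $u\in\mathbb R^{m_{t-1}}$ put

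$$g_t(e,u):=h_t(e)-A_{t,1}(e)u,\qquad \mathscr X_t(u;e):=\{y\in X_t: A_{t,0}y=g_t(e,u)\}.$$

The multistage program with input $\zeta$ is

$$v(\zeta):=\inf\{F(\zeta,x):x\in\mathscr X(\zeta)\},\qquad F(\zeta,x):=\mathbb E\sum_{t=1}^T\langle b_t(\zeta_t),x_t\rangle. \tag{1}$$

Here $\mathscr X(\zeta)$ consists of all $x=(x_1,\dots,x_T)\in L_{r'}$ such that each $x_t$ is $\mathscr F_t(\zeta)$-measurable, $x_1\in X_1$, and $x_t\in\mathscr X_t(x_{t-1};\zeta_t)$ for $t=2,\dots,T$. The exponent is

$$r':=\begin{cases} r/(r-1)&\text{if only costs are random ($r'=\infty$ for $r=1$)},\\ r&\text{if only right-hand sides are random},\\ r=2&\text{if only costs and right-hand sides are random},\\ \infty&\text{if technology matrices (and possibly the other data) are random.}\end{cases} \tag{2}$$

Data that are not random are constant functions. We use the norms $\|x\|_p=(\sum_t\mathbb E|x_t|^p)^{1/p}$ and $\|x\|_\infty=\max_t\operatorname{ess\,sup}|x_t|$, and the same symbols for single components. For $\varepsilon\ge0$ the *$\varepsilon$-approximate solution set* is

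$$S_\varepsilon(\zeta):=\{x\in\mathscr X(\zeta):F(\zeta,x)\le v(\zeta)+\varepsilon\}. \tag{3}$$

The hypotheses concern a reference process $\xi$ and a radius $\delta>0$, which may be taken to be the same in (A2) and (A3).

**(A1)** $\xi$ is an input; in particular, $\xi\in L_r$.

**(A2)** (*Relatively complete recourse near $\xi$.*) Let $\zeta$ be an input with $\|\zeta-\xi\|_r\le\delta$ and let $2\le t\le T$. If $x_1\in X_1$ and $x_\tau\in\mathscr X_\tau(x_{\tau-1};\zeta_\tau)$ is $\mathscr F_\tau(\zeta)$-measurable for $2\le\tau<t$, then there is an $\mathscr F_t(\zeta)$-measurable $x_t\in\mathscr X_t(x_{t-1};\zeta_t)$.

**(A3)** (*Uniform level-boundedness near $\xi$.*) There are $\alpha>0$ and a bounded set $B\subset L_\infty$ such that $v(\zeta)$ is finite and $S_\alpha(\zeta)\subseteq B$ for all inputs $\zeta$ with $\|\zeta-\xi\|_r\le\delta$.

The filtration distances of two inputs are

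$$D_{\mathrm f,\infty}(\zeta,\tilde\zeta):=\sup_{\|x\|_\infty\le1}\sum_{t=2}^{T-1}\big\|\mathbb E[x_t|\mathscr F_t(\zeta)]-\mathbb E[x_t|\mathscr F_t(\tilde\zeta)]\big\|_{r'}, \tag{4}$$

$$D^*_{\mathrm f,\infty}(\zeta,\tilde\zeta):=\sup_{\|x\|_\infty\le1}\sum_{t=2}^{T}\big\|\mathbb E[x_t|\mathscr F_t(\zeta)]-\mathbb E[x_t|\mathscr F_t(\tilde\zeta)]\big\|_{r'}. \tag{5}$$

Let $U$ be the set of inputs $\zeta$ with $\|\zeta-\xi\|_r<\delta$, and let $dl_\infty$ be the Pompeiu–Hausdorff distance in $L_{r'}$.

**Theorem 1** *Assume* (A1)–(A3). *There are constants $L,\bar L>0$ such that, for all $\zeta,\tilde\zeta\in U$ and all $\varepsilon\in(0,\alpha]$,*

$$|v(\zeta)-v(\tilde\zeta)|\le L\big(\|\zeta-\tilde\zeta\|_r+D_{\mathrm f,\infty}(\zeta,\tilde\zeta)\big), \tag{6}$$

$$dl_\infty\big(S_\varepsilon(\zeta),S_\varepsilon(\tilde\zeta)\big)\le\frac{\bar L}{\varepsilon}\big(\|\zeta-\tilde\zeta\|_r+D^*_{\mathrm f,\infty}(\zeta,\tilde\zeta)\big). \tag{7}$$

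Taking $\zeta=\xi$ and $\|\tilde\zeta-\xi\|_r\le\delta/2$ gives Theorem 1 of Heitsch and Römisch (2009). That statement also assumes that $X_1$ is bounded, that $r\ge T$ in the last case of (2), and, for (7), that both programs have solutions. We use none of these conditions.

## 3 Transferring decisions between inputs

Until Sect. 5, $|\cdot|$ is the Euclidean norm; another choice only changes the constants. We abbreviate $\|\cdot\|:=\|\cdot\|_{r'}$ and fix $K>0$ that bounds both $\|\cdot\|$ and $\|\cdot\|_\infty$ on $B$. The letter $C$ denotes constants that depend only on the model, the probability space, $\xi$, $\alpha$, $\delta$ and $K$.

### 3.1 Basic estimates

Let $q$ be the exponent conjugate to $r'$. In each case of (2) the costs are constant or $q\le r$. Hölder's inequality therefore gives

$$|F(\tilde\zeta,z)-F(\zeta,x)|\le C\big(\|z-x\|+\|x\|\,\|\tilde\zeta-\zeta\|_r\big)\qquad(\zeta,\tilde\zeta\in U,\ x,z\in L_{r'}). \tag{8}$$

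For $y\in X_t$ and $w\in A_{t,0}X_t$, let $\Pi_t(y,w)$ be the point of $M_t(w):=\{z\in X_t:A_{t,0}z=w\}$ nearest to $y$. The error bound of Hoffman (1952) for linear systems states that there is a constant $H$, depending only on $X_t$ and $A_{t,0}$, such that

$$|\Pi_t(y,w)-y|\le H\,|w-A_{t,0}y|\qquad(y\in X_t,\ w\in A_{t,0}X_t). \tag{9}$$

The map $\Pi_t$ is continuous, and hence Borel. Indeed, let $(y_n,w_n)\to(y,w)$ in its domain. By (9), the Hausdorff distance of $M_t(w_n)$ and $M_t(w)$ tends to zero, so $|\Pi_t(y_n,w_n)-y_n|\to\operatorname{dist}(y,M_t(w))$. Thus the sequence $\Pi_t(y_n,w_n)$ is bounded, and each cluster point is the nearest point $\Pi_t(y,w)$.

**Lemma 1** *Let $\zeta\in U$, $0<\varepsilon\le\alpha$, $\gamma\ge0$ and $x\in S_{\varepsilon+\gamma}(\zeta)$. Then some $y\in S_\varepsilon(\zeta)$ satisfies $\|x-y\|\le4K\gamma/\varepsilon$.*

*Proof* Choose $x^*\in S_{\varepsilon/2}(\zeta)$. The convex combination $y:=(\varepsilon x+2\gamma x^*)/(\varepsilon+2\gamma)$ is feasible, and

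$$F(\zeta,y)-v(\zeta)\le\frac{\varepsilon(\varepsilon+\gamma)+\gamma\varepsilon}{\varepsilon+2\gamma}=\varepsilon.$$

Moreover, $x-y=(2\gamma/\varepsilon)(y-x^*)$ with $y,x^*\in B$. ∎

**Lemma 2** *Let $\zeta,\tilde\zeta\in U$, $x\in S_\alpha(\zeta)$ and $2\le t\le T$. Let $\tilde x_1,\dots,\tilde x_{t-1}\in L_{r'}$ satisfy $\tilde x_1=x_1$ and $\tilde x_\tau\in\mathscr X_\tau(\tilde x_{\tau-1};\tilde\zeta_\tau)$ for $2\le\tau<t$. Then*

$$\|g_t(\tilde\zeta_t,\tilde x_{t-1})-g_t(\zeta_t,x_{t-1})\|\le C\big(\|\tilde\zeta-\zeta\|_r+\|\tilde x_{t-1}-x_{t-1}\|\big). \tag{10}$$

In the first three cases of (2) this is immediate: $A_{t,1}$ is constant, and either $h_t$ is constant or $r'=r$. The fourth case is proved in Sect. 4, which uses only (8) and Lemma 1 from the present section.

### 3.2 Optimal values and approximate solution sets

For $\zeta,\tilde\zeta\in U$ write

$$\Delta:=\|\zeta-\tilde\zeta\|_r,\qquad \rho:=\Delta+D_{\mathrm f,\infty}(\zeta,\tilde\zeta),\qquad \rho^*:=\Delta+D^*_{\mathrm f,\infty}(\zeta,\tilde\zeta)\ge\rho.$$

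**Proposition 1** *Assume* (A1)–(A3). *There is $L>0$ such that for all $\zeta,\tilde\zeta\in U$ and $x\in S_\alpha(\zeta)$ some $\tilde x\in\mathscr X(\tilde\zeta)$ satisfies*

$$F(\tilde\zeta,\tilde x)\le F(\zeta,x)+L\rho\qquad\text{and}\qquad\|\tilde x-x\|\le L\rho^*.$$

*Proof* Put $z_1:=\tilde x_1:=x_1$ and, for $t=2,\dots,T$,

$$z_t:=\Pi_t\big(x_t,\,g_t(\tilde\zeta_t,\tilde x_{t-1})\big),\qquad \tilde x_t:=\mathbb E[z_t|\mathscr F_t(\tilde\zeta)]. \tag{11}$$

Suppose that $\tilde x_1,\dots,\tilde x_{t-1}$ belong to $L_{r'}$ and satisfy the constraints for $\tilde\zeta$, including measurability. By (A2), $g_t(\tilde\zeta_t,\tilde x_{t-1})\in A_{t,0}X_t$, so $z_t$ is defined. Since $A_{t,0}x_t=g_t(\zeta_t,x_{t-1})$, estimates (9) and (10) give

$$a_t:=\|z_t-x_t\|\le C\big(\Delta+\|\tilde x_{t-1}-x_{t-1}\|\big). \tag{12}$$

In particular, $z_t$ and $\tilde x_t$ belong to $L_{r'}$. The conditions $z_t\in X_t$ and $A_{t,0}z_t=g_t(\tilde\zeta_t,\tilde x_{t-1})$ form a linear system with deterministic coefficients and $\mathscr F_t(\tilde\zeta)$-measurable right-hand side. Hence $\tilde x_t$ satisfies them too, and by induction $\tilde x\in\mathscr X(\tilde\zeta)$.

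Conditional expectation is a contraction of $L_{r'}$, so

$$\|\tilde x_t-x_t\|\le a_t+d_t,\qquad d_t:=\big\|x_t-\mathbb E[x_t|\mathscr F_t(\tilde\zeta)]\big\|. \tag{13}$$

Together with (12), this yields

$$a_t\le C(\Delta+a_{t-1}+d_{t-1})\quad(t=2,\dots,T),\qquad a_1=d_1=0.$$

Testing (4) and (5) with $x/K$ shows that $d_t\le K\rho$ for $t<T$ and $d_T\le K\rho^*$. The recursion does not involve $d_T$, so $\|z-x\|\le C\rho$. Now (13) gives $\|\tilde x-x\|\le C\rho^*$. Finally, $b_t(\tilde\zeta_t)$ is $\mathscr F_t(\tilde\zeta)$-measurable, so (8) gives

$$F(\tilde\zeta,\tilde x)=F(\tilde\zeta,z)\le F(\zeta,x)+C\rho.\qquad∎$$

*Proof of Theorem 1* Let $0<\varepsilon\le\alpha$ and $x\in S_\varepsilon(\zeta)$, and take $\tilde x$ from Proposition 1. Then

$$v(\tilde\zeta)\le F(\tilde\zeta,\tilde x)\le v(\zeta)+\varepsilon+L\rho.$$

Letting $\varepsilon\downarrow0$ and exchanging $\zeta$ and $\tilde\zeta$ proves (6).

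For fixed $\varepsilon$, the same inequality and (6) show that $\tilde x\in S_{\varepsilon+2L\rho}(\tilde\zeta)$. By Lemma 1,

$$\operatorname{dist}\big(x,S_\varepsilon(\tilde\zeta)\big)\le L\rho^*+\frac{8KL\rho}{\varepsilon}\le\frac{L(\alpha+8K)}{\varepsilon}\,\rho^*.$$

By symmetry, (7) holds with $\bar L=L(\alpha+8K)$. ∎

## 4 Random technology matrices

It remains to prove Lemma 2 in the last case of (2), where $r'=\infty$. Here (10) bounds an $L_\infty$-norm in terms of an $L_r$-norm. This is possible because an input may be given any value on a sufficiently small event without leaving $U$, while (A3) keeps the decisions bounded.

**Lemma 3** *Suppose that there are events of arbitrarily small positive probability. Let $\zeta\in U$, $x\in S_\alpha(\zeta)$ and $2\le t\le T$. Let $u_1,\dots,u_{t-1}$ be deterministic vectors such that $u_1=x_1$ and, for $2\le\tau<t$, $u_\tau\in\mathscr X_\tau(u_{\tau-1};\eta_\tau)$ with some $\eta_\tau\in\mathbb R^d$. Then $g_t(\cdot,u_{t-1})$ is constant on $\mathbb R^d$.*

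*Proof* We use induction on $t$. Fix $e\in\mathbb R^d$ with $\mathbb P(\zeta_2=e)=0$; this excludes only countably many points. The induction hypothesis gives $u_\tau\in\mathscr X_\tau(u_{\tau-1};e)$ for $2\le\tau<t$, a void statement when $t=2$. For an event $\Lambda$ define

$$\zeta^\Lambda:=(\zeta_1,e,\dots,e)\,\mathbb 1_\Lambda+\zeta\,\mathbb 1_{\Omega\setminus\Lambda},\qquad x^\Lambda_\tau:=u_\tau\mathbb 1_\Lambda+x_\tau\mathbb 1_{\Omega\setminus\Lambda}.$$

We consider only events with $\mathbb P(\Lambda)>0$ so small that $\zeta^\Lambda\in U$. Up to a null set $\Lambda=\{\zeta^\Lambda_2=e\}$, and $\zeta^\Lambda=\zeta$ outside $\Lambda$. Hence $x^\Lambda_\tau$ is $\mathscr F_\tau(\zeta^\Lambda)$-measurable, and $x^\Lambda_1,\dots,x^\Lambda_{t-1}$ satisfy the constraints for $\zeta^\Lambda$. Condition (A2), evaluated on $\Lambda$, provides a vector $u_t\in\mathscr X_t(u_{t-1};e)$. Repeating this step provides $u_\tau\in\mathscr X_\tau(u_{\tau-1};e)$ for all remaining $\tau\le T$.

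Now keep $e$ and $u_1,\dots,u_T$ fixed and let $\mathbb P(\Lambda)\to0$. We have $x^\Lambda\in\mathscr X(\zeta^\Lambda)$ and $F(\zeta^\Lambda,x^\Lambda)\to F(\zeta,x)$. The number $\gamma:=1+2\sup_U|v|$ is finite by (8) and (A3), and $x^\Lambda\in S_{\alpha+\gamma}(\zeta^\Lambda)$ once $\mathbb P(\Lambda)$ is small. Lemma 1 gives

$$|u_t|\le\|x^\Lambda\|_\infty\le K+4K\gamma/\alpha.$$

This bound does not depend on $e$, and $g_t(e,u_{t-1})=A_{t,0}u_t$. So the affine map $g_t(\cdot,u_{t-1})$ is bounded on a dense set, and is therefore constant. ∎

*Proof of Lemma 2 for random technology matrices* Suppose first that there are events of arbitrarily small positive probability. For almost every $\omega$, Lemma 3 applies to both $(x_\tau(\omega))_{\tau<t}$ and $(\tilde x_\tau(\omega))_{\tau<t}$. The difference in (10) thus equals

$$g_t(0,\tilde x_{t-1})-g_t(0,x_{t-1})=A_{t,1}(0)(x_{t-1}-\tilde x_{t-1}),$$

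and (10) follows.

Otherwise every non-null event has probability at least some $p_0>0$, so that $\|\cdot\|_\infty\le p_0^{-1/r}\|\cdot\|_r$. Then $U$ is bounded in $L_\infty$, and (10) follows from the pointwise inequality

$$|g_t(\tilde\zeta_t,\tilde x_{t-1})-g_t(\zeta_t,x_{t-1})|\le C|\tilde\zeta_t-\zeta_t|+C(1+|\tilde\zeta_t|)\,|\tilde x_{t-1}-x_{t-1}|, \tag{14}$$

which holds because the data are affine and $|x_{t-1}|\le K$. ∎

The proof of Theorem 1 is now complete. We add two comments on its hypotheses.

*Remark 1* The proof of Lemma 1 also bounds $\|x-y\|_\infty$, so Lemma 3 holds in all four cases of (2). It shows that the $L_\infty$-bound in (A3) severely restricts random constraints, unless $\Omega$ consists of finitely many atoms. For deterministic technology matrices our proof does not rely on this restriction, since the $L_\infty$-bound serves only to estimate $d_t$. If $B$ is merely bounded in $L_{r'}$, Sect. 3 still proves (6) and (7) in the first three cases of (2), with the suprema in (4) and (5) taken over $x\in B$.

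*Remark 2* For random technology matrices and finitely many atoms, our constants depend on $p_0$. If $r\ge T$, this dependence can be removed from (6). Put $s_t:=r/(t-1)$ and $s_1:=\infty$. By (9), (14) and Hölder's inequality,

$$\|z_t-x_t\|_{s_t}\le C\big(\Delta+\|\tilde x_{t-1}-x_{t-1}\|_{s_{t-1}}\big)$$

with $C$ independent of $p_0$. The recursion in Proposition 1 then gives $\|z_t-x_t\|_{s_t}\le C\rho$. This bounds the change in cost, because $1/r+1/s_t=t/r\le1$.

## 5 Bounding the filtration distance of scenario trees

Let $\xi$ be a scenario tree and $\xi^{\mathrm{red}}$ a reduction of it. We need only the following structure. The $\sigma$-field $\mathscr F_t(\xi)$ has finitely many atoms, with probabilities $p_t^i>0$, $i\in I_t$. The set $I_t$ is partitioned into clusters $J_{t,j}$, $j\in I_t^{\mathrm{red}}$. The atoms of $\mathscr F_t(\xi^{\mathrm{red}})$ are the corresponding unions $E_{tj}$, with probabilities $\pi_t^j=\sum_{i\in J_{t,j}}p_t^i$. For $r'<\infty$ put

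$$f_t^j(p):=\frac{p(\pi_t^j-p)^{r'}+(\pi_t^j-p)p^{r'}}{(\pi_t^j)^{r'}},\qquad \mu_t:=\sum_{j\in I_t^{\mathrm{red}}}\ \max_{J\subseteq J_{t,j}}f_t^j\Big(\sum_{i\in J}p_t^i\Big).$$

**Proposition 2** *Let $1\le r'<\infty$ and equip each $\mathbb R^{m_t}$ with the $\ell_{r'}$-norm. Then*

$$D^*_{\mathrm f,\infty}(\xi,\xi^{\mathrm{red}})\le2\sum_{t=2}^T(m_t\mu_t)^{1/r'}, \tag{15}$$

*with equality if $m_2=\dots=m_T=1$.*

*Proof* Fix $t$ and let $Qy:=y-\mathbb E[y|\mathscr F_t(\xi^{\mathrm{red}})]$. If $\Lambda\in\mathscr F_t(\xi)$ and $p=\mathbb P(\Lambda\cap E_{tj})$, then $|Q\mathbb 1_\Lambda|$ equals $1-p/\pi_t^j$ on $E_{tj}\cap\Lambda$ and $p/\pi_t^j$ on $E_{tj}\setminus\Lambda$. Hence

$$\|Q\mathbb 1_\Lambda\|_{r'}^{r'}=\sum_jf_t^j\big(\mathbb P(\Lambda\cap E_{tj})\big),$$

and the maximum of this expression over $\Lambda$ is $\mu_t$.

A real $\mathscr F_t(\xi)$-measurable $y$ with $|y|\le1$ has the standard layer-cake representation $y+1=\int_{-1}^1\mathbb 1_{\{y>s\}}\,ds$. Since $Q1=0$, the triangle inequality gives $\|Qy\|_{r'}\le2\mu_t^{1/r'}$.

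By the tower property, the $t$th term of (5) is $\|QY\|_{r'}$ with $Y=\mathbb E[x_t|\mathscr F_t(\xi)]$. Applying the scalar bound to the $m_t$ components of $Y$ proves (15). If all $m_t=1$, equality is attained at $x_t=2\cdot\mathbb 1_{\Lambda_t}-1$, where $\Lambda_t$ is a maximizing event. ∎

Replacing each $m_t$ in (15) by $\max_{2\le t\le T}m_t$ gives Proposition 1 of Heitsch and Römisch (2009), which is proved there by maximizing a convex function over the vertices of a cube.

## 6 Conclusions

Under (A1)–(A3), both stability estimates follow from the transfer rule (11). Projection restores the constraints, and conditioning restores nonanticipativity at no expected cost. The conditioning error at the last stage affects the distance between decisions but not their cost, which explains why (6) and (7) involve different filtration distances. Lemma 3 brings random technology matrices into the same argument and shows how strong the $L_\infty$-bound in (A3) is. For deterministic technology matrices, Remark 1 gives a version of the theorem that does not need this bound.
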